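# Unique Characterisability of Temporal Queries Mediated by an Ontology: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unique characterisation of a query is a finite set of positive and negative examples that determines it up to equivalence. Jung, Ryzhikov, Wolter and Zakharyaschev determined when (polysize) unique characterisability wrt an ontology transfers from atemporal queries to the temporal path queries built from them. We give a short, self-contained proof of all four parts of their theorem. One construction replaces their six rewriting rules and the accompanying case analysis, and one argument yields all of the positive claims.

## 1 Introduction

Data examples can help a user to construct or understand a query, provided they leave no doubt about which query is meant. A query *fits* a pair $E=(E^+,E^-)$ of finite sets of examples if it is true in all members of $E^+$ and false in all members of $E^-$. If $q$ fits $E$ and all queries in a class $\mathcal C$ that fit $E$ are equivalent to $q$, then $E$ *uniquely characterises* $q$ within $\mathcal C$.

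For temporal data, even $\Diamond_r(A\wedge B)$, 'now or later, both $A$ and $B$', has no such characterisation. Fortin et al. (2022) showed that the propositional path queries having one are exactly those they call *safe*. The main transfer theorem of Jung et al. (2024a, Theorem 9) extends this criterion to path queries over any uniquely characterisable class of atemporal queries mediated by an ontology. Our aim is to prove that theorem, restated as Theorem 1 below, in a simpler way.

**The known proof.** A path query consists of rigid blocks with flexible gaps between them. The known proof writes the blocks far apart in a positive example and derives negative examples from it by five rules, (a)–(e). Its key lemma shows that a homomorphism from a fitting query to the positive example is an isomorphism. This takes two surjectivity arguments and five cases, depending on where in a block two query variables collide. For bounded temporal depth, a sixth rule is added and the lemma is modified. For queries without $\Diamond_r$, the lemma is revisited again.

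**Near misses.** We do not analyse collisions by their location. A *near miss* of a block is a copy of it with one letter spoilt. For each block after the first, we form one negative example by replacing the block with the list of all its near misses, repeated several times. A competing query that lacks this block can be spread over the list, and so does not fit. Three repetitions suffice if the target is safe. For an arbitrary target, $m+3$ repetitions suffice against competitors with at most $m$ occurrences of $\Diamond_r$. This covers all the positive claims of the theorem at once.

Two routine verifications are given in the appendix.

## 2 Related Work

The closest work is that of Fortin et al. (2022) and Jung et al. (2024a). We use none of their lemmas, but several ingredients are theirs: blocks, the normal form, the padded positive example, the examples that test gaps, and the pigeonhole argument in Proposition 2. Our Lemma 2(c) is a variant of Claim 1 in the proof by Jung et al. Spoiling one letter is their rule (a), and their sixth rule repeats negative letters in place of a lone conjunct. What we add is the use of repetition for whole blocks and the grouping argument in Proposition 1, which makes rules (b)–(e) unnecessary.

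Frontiers of temporal queries give another route to characterisations (Jung et al. 2024b; see also Ryzhikov, Wolter, and Zakharyaschev 2026). That route treats propositional queries without $\Diamond_r$, so it covers a special case of Theorem 1(iv).

Gao (2019) uses a single negative example to separate a subsequence pattern from its proper subsequences. Infinite repetition in negative examples is used by ten Cate et al. (2026), who characterise LTL formulas by transfinite words. The term 'near miss' is due to Winston (1975).

## 3 Atemporal Ontologies and Queries

Fix an ontology $\mathcal O$, that is, a finite set of first-order sentences over unary and binary predicates. Fix also a class $\mathcal Q$ of *domain queries*: conjunctive queries (CQs) with one answer variable, closed under $\wedge$. Satisfiability, containment $\models$ and equivalence are always wrt $\mathcal O$, and we identify equivalent domain queries.

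We call $s$ *strictly weaker* than $r$ if $r\models s$ and $s\neq r$. A query $r\in\mathcal Q$ is *meet-reducible* if it is the conjunction of two strictly weaker queries in $\mathcal Q$. If it is not, then, by induction, any nonempty finite conjunction of strictly weaker queries in $\mathcal Q$ is strictly weaker than $r$.

The ontology *admits containment reduction* if every CQ $r(x)$ has a pointed data instance $(\hat r,a)$ such that

- **(cr₁)** $\hat r$ is satisfiable iff $r$ is;
- **(cr₂)** some homomorphism from $r$ to $\hat r$ sends $x$ to $a$ and is onto the individuals of $\hat r$;
- **(cr₃)** for satisfiable $r$ and any CQ $s$, we have $\mathcal O,\hat r\models s(a)$ iff $r\models s$.

A *letter* is a satisfiable data instance $\mathcal A$ with distinguished individual $a$. A query $r$ *holds* in it if $\mathcal O,\mathcal A\models r(a)$. The letter $\{\top(a)\}$ is denoted by $\emptyset$.

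Assume from now on that $\mathcal O$ admits containment reduction and that every satisfiable $r\in\mathcal Q$ has a unique characterisation within $\mathcal Q$. We need three consequences, for satisfiable $r\in\mathcal Q$:

- **(L1)** Only $\top$ holds in $\emptyset$.
- **(L2)** $\hat r$ is a letter, and $s$ holds in it iff $r\models s$.
- **(L3)** If $r\ne\top$, there is a finite set $\mathcal N_r\ni\emptyset$ of letters such that $r$ holds in none of them, while each strictly weaker $s\in\mathcal Q$ holds in at least one.

Here (L1) follows from monotonicity of certain answers, and (L2) from (cr₁) and (cr₃). For (L3), take $\emptyset$ and the negative examples of a characterisation of $r$. A strictly weaker $s$ holds in all its positive examples but does not fit, so it holds in a negative one.

## 4 Temporal Data and Queries

A *word* is a nonempty finite sequence of letters, occupying positions $0,1,\dots$ and followed by $\emptyset$ forever. Words are the satisfiable pointed temporal data instances. Unsatisfiable instances make every query true and can be ignored. As in (Jung et al. 2024a), the atoms $\top(c)$ that give all letters of a word the same individuals are treated as padding with no effect on satisfiability or answers.

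The class $\mathcal P=\mathit{LTL}_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$ consists of the *path queries*

$$r_0\wedge o_1(r_1\wedge o_2(r_2\wedge\dots\wedge o_t r_t)),$$

where $r_i\in\mathcal Q$ and each $o_i$ is $\bigcirc$ (next), $\Diamond$ (strictly later) or $\Diamond_r$ (now or later). The number $t$ is the *temporal depth*. Such a query is satisfiable iff all the $r_i$ are. We write $w\models q$ if $q$ is true at position $0$ of the word $w$, domain queries being evaluated letter by letter.

Cutting a path query at its diamonds, we write it as

$$q=\beta_0\langle d_1\rangle\beta_1\cdots\langle d_n\rangle\beta_n. \tag{1}$$

Each *block* $\beta_i$ is a nonempty sequence of domain queries, its *entries*, joined by $\bigcirc$. The *gap* $\langle 0\rangle$ stands for $\Diamond_r$, and $\langle d\rangle$ with $d>0$ for $d$ nested $\Diamond$.

A block $(r_0,\dots,r_k)$ *occurs* at position $p$ of a word if each $r_j$ holds at $p+j$. A *match* of $q$ chooses an occurrence of each block so that $\beta_0$ starts at $0$ and $\beta_i$ starts at least $d_i$ steps after the last position of $\beta_{i-1}$. Thus $w\models q$ iff $q$ has a match in $w$.

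## 5 Unique Characterisations in $\mathit{LTL}_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$

A block with one entry is *primitive*. A query (1) is in *normal form* if

- **(N1)** the first and last entries of all blocks differ from $\top$, except possibly the first entry of $\beta_0$;
- **(N2)** no primitive $\beta_i$ with $i>0$ is entailed by a neighbouring entry joined to it by $\langle0\rangle$;
- **(N3)** any two entries joined by $\langle0\rangle$ have a satisfiable conjunction.

These are conditions (n1), (n3)–(n4) and (n5) of Jung et al. (2024a). Their (n2) is built into our notation.

**Lemma 1.** *Every $q\in\mathcal P$ is equivalent to a query in normal form that uses only entries of $q$, has no greater temporal depth, and has no more occurrences of $\Diamond_r$.*

A *lone conjunct* is a primitive $\beta_i$ with $i>0$ whose entry is meet-reducible. A query is *safe* if it is equivalent to one in normal form without lone conjuncts.

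**Theorem 1** (Jung et al. 2024a). *Let $\mathcal O$ admit containment reduction, let $\mathcal Q$ be uniquely characterisable wrt $\mathcal O$, and let $q\in\mathcal P$ be satisfiable.*

*(i) $q$ has a unique characterisation within $\mathcal P$ iff it is safe.*

*(ii) If $\mathcal Q$ has polysize characterisations and $q$ has a unique characterisation within $\mathcal P$, then $q$ has one of size polynomial in $|q|$.*

*(iii) If $\mathcal Q$ has polysize characterisations and $q$ has temporal depth at most $t$, then $q$ has a unique characterisation of size polynomial in $|q|$ and $t$ within the queries of temporal depth at most $t$.*

*(iv) If $q$ has no $\Diamond_r$, then it has a unique characterisation within the queries without $\Diamond_r$. This can be chosen of polynomial size if $\mathcal Q$ has polysize characterisations.*

In (iii) we have made explicit the dependence on $|q|$, which is unavoidable already for $t=0$.

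**Locating blocks.** Given $b\ge1$, write $x\,\#\,y$ for the word $x\,\emptyset^b\,y$. We call the words $x_j$ the *segments* of $x_0\#\cdots\#x_l$. A query is *$b$-bounded* if none of its block lengths or gaps exceeds $b$.

For satisfiable $q$ of the form (1), let $u_i$ be the word obtained from $\beta_i$ by replacing each entry $r$ with $\hat r$, and put

$$D=u_0\,\#\,u_1\,\#\cdots\#\,u_n.$$

For $i\le j$, let $D[i,j/x]$ be $D$ with $u_i\#\cdots\#u_j$ replaced by the word $x$. We abbreviate $D[i,i/x]$ to $D[i/x]$.

**Lemma 2.** *Let $q$ be satisfiable, $b$-bounded and in normal form.*

*(a) In any match of $q$ in $x_0\#\cdots\#x_l$, each block lies inside one segment.*

*(b) If such a match puts $\beta_i$ in a segment $x_j=u_i$, and $i=0$ or $j>0$, then it puts no other block there.*

*(c) Any match of $q$ in $D[i,j/x]$ puts $\beta_i,\dots,\beta_j$ inside $x$.*

*Proof.* (a) By (N1) and (L1), both ends of a block lie in segments. The block is too short to reach across $\emptyset^b$.

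(b) Otherwise a block adjacent to $\beta_i$ also lies in $x_j$. It is not $\beta_0$, because $i=0$ or $j>0$. As $\beta_i$ covers all of $x_j$, this block is primitive, shares its position with the neighbouring entry of $\beta_i$, and is joined to it by $\langle0\rangle$. By (L2), this contradicts (N2).

(c) Regard $x$ as one segment. If $h<i$ and $\beta_h$ is not to the left of $u_h$, then (b) shows that $\beta_{h+1}$ is strictly to the right of $u_h$. By induction from $\beta_0$, the block $\beta_i$ is not to the left of $x$. By the symmetric induction from $\beta_n$, the block $\beta_j$ is not to the right of $x$. ∎

For $1\le i\le n$ and $g\ge1$, let $G_{i,g}=D[i-1,i\,/\,u_{i-1}\emptyset^{g-1}u_i]$. To obtain $G_{i,0}$, we instead fuse the last letter $\hat r$ of $u_{i-1}$ and the first letter $\hat s$ of $u_i$ into $\widehat{r\wedge s}$. This word is defined only if $r\wedge s$ is satisfiable. By (N3), $G_{i,d_i}$ is always defined. For $q$ as in Lemma 2, whenever $G_{i,g}$ is defined,

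$$G_{i,g}\models q\quad\text{iff}\quad g\ge d_i. \tag{2}$$

Indeed, if $g\geq d_i$, we can put every block in its own place. Conversely, Lemma 2(c) puts $\beta_{i-1}$ and $\beta_i$ inside the inserted word, where they are at most $g$ steps apart.

**The examples.** Let $q$ be satisfiable and in normal form, and let $m\ge0$. Put

$$S=u_0\,\emptyset^{d_1}u_1\cdots\emptyset^{d_n}u_n,$$

and let $b$ be the number of letters of $S$. By (N1) and (L1), a match of a query in normal form in $S$ stays within these $b$ positions. So *every query in normal form that is true in $S$ is $b$-bounded*. This includes $q$.

A *near miss* of $\beta_i$ is obtained from $u_i$ by choosing one entry $r\neq\top$ and replacing its letter $\hat r$ with a member of $\mathcal N_r$. By (L3), $\beta_i$ does not occur at the start of any of its near misses. On the other hand:

> $(*)$ If a block $\gamma\ne\beta_i$ is no longer than $\beta_i$ and occurs at the start of $u_i$, then it occurs at the start of some near miss of $\beta_i$.

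If $\gamma$ is shorter, replace the last letter of $u_i$ with $\emptyset$, which (N1) permits. Otherwise, by (L2), some entry of $\gamma$ is strictly weaker than the corresponding entry of $\beta_i$, and (L3) applies.

For $i>0$, let $V_i$ list all near misses of $\beta_i$, separated by $\#$. Put

$$W_i=D[\,i\,/\,\underbrace{V_i\,\#\cdots\#\,V_i}_{m+3\text{ copies}}\,].$$

The example set $E_m$ is as follows, where $1\le i\le n$:

- the positive examples are $S$, $D$ and the $G_{i,d_i}$;
- the negative examples are the $W_i$, the defined $G_{i,g}$ with $g<d_i$, and $v\,\#\,D$ for each near miss $v$ of $\beta_0$.

The query $q$ fits $E_m$. It is clearly true in $S$ and $D$, and (2) deals with the $G_{i,g}$. It is false in $v\#D$ because $\beta_0$ does not occur at $0$. A match in $W_i$ would, by Lemma 2(c) and (a), put $\beta_i$ inside one of its own near misses, which is impossible.

**Example 1.** Let $\mathcal O$ be empty and let $\mathcal Q$ consist of the conjunctions of unary atoms. For $q=(\top)\langle0\rangle(A,\,A\wedge B)$, we can take as near misses of $\beta_1$ the words

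$$\emptyset\{A,B\},\qquad \{A\}\emptyset,\qquad \{A\}\{A\},\qquad \{A\}\{B\}.$$

The competitor $(\top)\langle0\rangle(A,B)\langle0\rangle(A)$ is true in $D$, with its last two blocks overlapping. It is also true in the negative example $W_1$: put $(A,B)$ on $\{A\}\{B\}$ in one copy of $V_1$, and $(A)$ on the last letter of $\emptyset\{A,B\}$ in the next.

**Proposition 1.** *Suppose $q'\in\mathcal P$ fits $E_m$. If $q$ has no lone conjuncts, or $q'$ has at most $m$ occurrences of $\Diamond_r$, then $q'$ is equivalent to $q$.*

*Proof.* By Lemma 1, we may assume that $q'$ is in normal form. As $S\models q'$, it is satisfiable and $b$-bounded. Fix a match of $q'$ in $D$. By Lemma 2(a), each block of $q'$ lies in some $u_i$.

*Step 1: the first block of $q'$ is $\beta_0$.* Otherwise, by $(*)$, it occurs at the start of a near miss $v$ of $\beta_0$. Put it there and leave the other blocks in $D$. This matches $q'$ in the negative example $v\#D$.

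*Step 2: for $i>0$, some block of $q'$ lying in $u_i$ equals $\beta_i$.* Suppose not. The blocks lying in $u_i$ form three consecutive, possibly empty, runs:

- the *left* blocks, which avoid the last position of $u_i$;
- the *full* blocks, which cover all of $u_i$;
- the remaining *right* blocks, which avoid the first position.

Call a group of consecutive blocks in $u_i$ *movable* if they all occur, at unchanged positions, in one near miss of $\beta_i$. The left blocks form a movable group: replace the last letter with $\emptyset$. So do the right blocks: replace the first letter with $\emptyset$. By $(*)$, each full block is movable on its own.

If there are more than $m+1$ full blocks, then they are movable together. To see this, note that consecutive blocks share at most one position. So $\beta_i$ is a single entry $r$, the full blocks are entries $s_1,\dots,s_l$ strictly weaker than $r$, and the $l-1>m$ gaps between them are $\langle0\rangle$. By the hypothesis of the proposition, $r$ is then not a lone conjunct. Hence $s_1\wedge\dots\wedge s_l$ is strictly weaker than $r$ and holds in a member of $\mathcal N_r$.

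In either case, the blocks in $u_i$ split into at most $m+3$ movable groups. Move the $j$th group to its near miss in the $j$th copy of $V_i$, and leave all other blocks in their segments. Two consecutive blocks now either keep their distance or lie in different segments, more than $b$ steps apart. We have therefore matched $q'$ in the negative example $W_i$, a contradiction.

*Step 3: $q'=q$.* By Steps 1 and 2 and Lemma 2(b) applied to $q'$, the blocks of $q'$ are exactly $\beta_0,\dots,\beta_n$. So $q$ and $q'$ give rise to the same words $G_{i,g}$. By (2), the $i$th gap of $q'$ is the least $g$ such that $G_{i,g}$ is defined and satisfies $q'$. Since $q'$ fits $E_m$, this is $d_i$. ∎

**Lone conjuncts.** It remains to show that safety is necessary.

**Proposition 2.** *A satisfiable $q$ in normal form with a lone conjunct has no unique characterisation within $\mathcal P$.*

*Proof.* Let $\beta_i=(s\wedge s')$, where $i>0$ and $s,s'\in\mathcal Q$ are strictly weaker than $s\wedge s'$. Then neither is $\top$. For $k\ge1$, obtain $q_k$ from $q$ by replacing $\beta_i$ with the $k+1$ alternating blocks $(s)\langle0\rangle(s')\langle0\rangle(s)\cdots$.

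Clearly $q\models q_k$. In a word with at most $k$ letters, any match of $q_k$ puts two consecutive new blocks at the same position. Putting $\beta_i$ there gives a match of $q$. Thus, an example set that $q$ fits is also fitted by $q_k$ for large $k$.

However, let $x=\hat s\,\hat s'\,\hat s\cdots$ have $k+1$ letters. Then $D[i/x]\models q_k$, whereas $D[i/x]\not\models q$ by Lemma 2(c) and (L2). So $q_k$ is not equivalent to $q$. ∎

*Proof of Theorem 1.* If $q$ is safe, apply Proposition 1 with $m=0$ to an equivalent query in normal form without lone conjuncts. This gives one direction of (i).

For the other claims, replace $q$ by the normal form from Lemma 1. If it is uniquely characterisable within $\mathcal P$, then it has no lone conjuncts by Proposition 2. So it is safe, and $E_0$ characterises it. For (iii), apply Proposition 1 with $m=t$, and for (iv), with $m=0$. If $\mathcal Q$ has polysize characterisations, the size of $E_m$ is polynomial in $|q|$ and $m$ (see the appendix), which gives the bounds in (ii)–(iv). ∎

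Note that Proposition 1 gives slightly more than (iii) and (iv). It suffices to bound the number of occurrences of $\Diamond_r$ in the competing queries, whatever their temporal depth.

## 6 Outlook

We have not addressed two further results of Jung et al. (2024a).

1. Their learning algorithm applies rules (a)–(e) repeatedly. Can it be simplified by asking membership queries of the form $W_i$?
2. Their transfer theorem for 'until' has different hypotheses and a different proof. Our argument does not apply to it, since 'until' is sensitive to padding with $\emptyset$.

## A Proofs for Section 5

*Proof of Lemma 1.* Apply the following steps as long as possible.

- If a non-primitive block has an end entry $\top$ violating (N1), delete that entry and add $1$ to the gap on that side, if there is one.
- If a primitive $\beta_i$ with $i>0$ is $\top$ or violates (N2), delete it and replace its two gaps by their sum. For $i=n$, delete its only gap.
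- If a gap $\langle0\rangle$ violates (N3), replace it with $\langle1\rangle$.

Each step preserves equivalence: $\top$ holds at every position, a block violating (N2) can share the position of the entry entailing it, and entries violating (N3) never share a position. No step increases the temporal depth, the number of entries or the number of gaps $\langle0\rangle$. Each step decreases one of the last two numbers, so the process ends, and it ends in normal form. Gaps above $1$ arise only when $\top$ is an entry, so the result is again in $\mathcal P$. ∎

*The size of $E_m$.* If $q$ has temporal depth $t$, then $b\le2t+1$. Let $c\geq1$ bound the size of each letter $\hat r$ and the total size of each set $\mathcal N_r$ used in $E_m$. There are at most $bc$ near misses. So $E_m$ has $O(bc)$ words, each with $O((m+1)b^2c)$ letters. Reusing individual names keeps each padded letter of size $O(c)$. The total size is thus $O((m+1)b^3c^3)$.

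Each $r$ involved is an entry of $q$ or a conjunction of two entries. By (cr₂) and (cr₃), $\hat r$ has at most $|r|$ individuals and uses only predicates from $r$ and $\mathcal O$. Hence $c$ is polynomial in $|q|$ whenever $\mathcal Q$ has polysize characterisations. ∎
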